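\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}_0}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\cc}{\bm{c}}
\newcommand{\ee}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
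\newcommand{\vr}{\bm{r}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vt}{\bm{\tau}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\XX}{\bm{X}}
\newcommand{\hxx}{\hat{\bm{x}}}
\newcommand{\hXX}{\hat{\bm{X}}}
\newcommand{\DD}{\bm{\Delta}}
\newcommand{\Bc}{B_{\bm{c}}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\bdel}{\overline{\delta}}
\newcommand{\bd}{\overline{d}}
\newcommand{\dth}{\,\mathrm{d}\theta}

\title{\LARGE\bf Routing Games on Parallel Networks:\\ a Player-by-Player Comparison\\ of Atomic and Nonatomic Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a routing game on parallel links, with convex nondecreasing costs and a continuum of heterogeneous players. Jacquot and Wan bounded the distance from its Wardrop equilibrium to the Nash equilibria of approximating atomic games. One bound concerns aggregate loads, for strongly increasing costs and no utilities. The other concerns individual strategies, for strongly concave utilities. We derive both, with the stated constants, from one short comparison in $\R^T$ between a nonatomic player and the atomic player who represents her. As the original proof does tacitly, we assume that the rescaled Nash strategies lie in the ball on which the constants are defined. Without this condition, we show that the stated individual bound can fail, and that both bounds survive with other constants.
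\end{abstract}

\section{Introduction}

\textbf{Motivation.} Wardrop equilibria \cite{Wardrop} describe congestion among users who are individually negligible. When each user has her own constraints and preferences, such an equilibrium is an infinite-dimensional object. Jacquot and Wan \cite{JW} proposed to group similar users into classes, to replace each class by one atomic player, and to compute a Nash equilibrium of the resulting game. Their two main theorems \cite[Thms.~11 and~14]{JW} bound the error of this procedure.

Their proofs carry whole strategy profiles from one game to the other. The Wardrop profile is integrated over each class and projected on the atomic strategy sets. The Nash profile is projected on the nonatomic sets. The resulting errors are then estimated one by one, separately for each theorem. We show that this transfer of profiles can be skipped.

\medskip
\textbf{Main results.} We fix one nonatomic player and add her first-order condition to that of her atomic representative (Lemma~\ref{lem:two}). The rest of the population enters the resulting inequality through a single linear term, whose integral is nonnegative (Prop.~\ref{prop:main}). This is the whole proof. Thm.~\ref{thm:agg} (strongly increasing costs, no utilities) and Thm.~\ref{thm:ind} (strongly concave utilities) are two special cases.

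The argument needs no class averages of the Wardrop profile and no measurable choice of deviations. It also dispenses with the variational inequalities over profiles and aggregates \cite[Thm.~5, Cor.~6]{JW} and with the estimates on aggregated strategy sets \cite[Lemma~10]{JW}. Being pointwise, it gives in the strongly concave case a bound for almost every player (Cor.~\ref{cor:unif}), where \cite{JW} bounds a mean square.

These results assume that the rescaled Nash strategies stay in the ball where the constants are defined (Asm.~\ref{as:ball}). This condition is used in the proofs of \cite{JW} but is missing from its statements, and \cite[Thm.~14]{JW} is false if it is simply omitted (Ex.~\ref{ex:counter}). Thm.~\ref{thm:out} shows that, without it, both convergence rates still hold, with different constants.

\medskip
\textbf{Related work.} Haurie and Marcotte \cite{HM} used variational inequalities to pass from Nash to Wardrop equilibria as players split into equal parts, and Wan \cite{Wan} allowed unequal parts. Paccagnan et al.\ \cite{PGPKL} obtained rates for finitely many players by treating a player's effect on prices as a small perturbation. We treat it in the same way. Jacquot and Wan later turned to general aggregative games with coupling constraints \cite{JW2,JW3}. Those papers are built on variational inequalities in $L^2$. Our argument does not cover coupling constraints.

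The idea of Lemma~\ref{lem:two}, testing each optimality condition at a feasible point near the other solution, is classical. It underlies Falk's error estimate \cite{Falk} and Moreau's inequality for projections on two nearby convex sets \cite{Moreau}; see \cite[Sec.~4.2]{CGGW} for a recent estimate of this kind. The closest antecedent is in \cite{JW} itself: Prop.~12 there compares in this way two nonatomic players who face the same prices (see also \cite[Prop.~4]{WJBO}). Our observation is that the comparison can be made across the two games, at different prices, and that the main theorems then follow by one integration.

\medskip
\textbf{Structure.} Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:approx} proves the two bounds, and all the work is in Sec.~\ref{sec:core}. Sec.~\ref{sec:out} is a complement on what happens without Asm.~\ref{as:ball}. No result of the cited papers is used in the proofs.

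\medskip
\noindent\textbf{Notation.} Vectors are in bold, $\norm{\cdot}$ is the Euclidean norm, $\B(M)$ is the closed ball of radius $M$ around the origin of $\R^T$, and $d_H$ is the Hausdorff distance.

\section{The Two Routing Games: Atomic and Nonatomic}\label{sec:model}

There are $T$ parallel links. Under the load $\XX\in\R^T$, their prices are $\cc(\XX):=(c_t(X_t))_{t=1}^T$.

\begin{assumption}\label{as:cost}\textbf{Costs.}
The functions $c_t:\R\to\R$ are differentiable, convex and nondecreasing.
\end{assumption}

\subsection{Finitely Many Players}

\begin{definition}\textbf{Atomic game and Nash equilibrium (NE).}
In an atomic game $\G$, each of finitely many players $i$ picks $\xx_i\in\X_i\subset\R_+^T$ and pays $\ip{\xx_i}{\cc(\sum_j\xx_j)}-u_i(\xx_i)$. A profile $(\hxx_i)_i$ is an NE if no player can lower her cost by deviating alone. We write $\hXX:=\sum_i\hxx_i$.
\end{definition}

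\begin{assumption}\label{as:atomic}\textbf{Atomic players.}
The sets $\X_i$ are nonempty, convex and compact. The utilities $u_i$ are differentiable and concave.
\end{assumption}

At a minimizer over a convex set, the derivative toward any feasible point is nonnegative. Hence an NE satisfies, for every $i$:
\begin{equation}\label{eq:NE}
\big\langle \cc(\hXX)+\big(\hat x_{i,t}\,c_t'(\hat X_t)\big)_t-\nabla u_i(\hxx_i),\ \xx-\hxx_i\big\rangle\ge0,\qquad\forall\xx\in\X_i .
\end{equation}

\subsection{A Continuum of Players}

\begin{definition}\textbf{Nonatomic game and Wardrop equilibrium (WE).}
In a nonatomic game $G$, each player $\theta\in\Theta:=[0,1]$ has a strategy set $\X_\theta\subset\R_+^T$ and a utility $u_\theta$. A WE is a measurable profile $\theta\mapsto\xx^*_\theta\in\X_\theta$, with load $\XX^*:=\int_\Theta\xx_\theta^*\dth$, such that $\xx^*_\theta$ minimizes $\xx\mapsto\ip{\xx}{\cc(\XX^*)}-u_\theta(\xx)$ over $\X_\theta$ for almost every $\theta$.
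\end{definition}

\begin{assumption}\label{as:nonatomic}\textbf{Nonatomic players.}
There are $M>0$ and $\Gamma\ge0$ such that every $\X_\theta$ is a nonempty convex compact subset of $\B(M)$, and every $u_\theta$ is differentiable and concave on $\B(M)$, with $\norm{\nabla u_\theta}\le\Gamma$ there.
\end{assumption}

The data are also required in \cite{JW} to be measurable in $\theta$, which ensures that a WE exists. We start from a given WE and do not need this. As above, for almost every $\theta$:
\begin{equation}\label{eq:WE}
\ip{\cc(\XX^*)-\nabla u_\theta(\xx^*_\theta)}{\xx-\xx_\theta^*}\ge0,\qquad\forall\xx\in\X_\theta .
\end{equation}

Let $\Bc:=\max_{\B(M)}\norm{\cc}$, and fix $c_0,C,\alpha\ge0$ such that, for all $t$ and $\theta$:
\begin{gather}
c_0\le c_t'\le C\quad\text{on }[0,M],\label{eq:c}\\
\ip{\nabla u_\theta(\xx)-\nabla u_\theta(\yy)}{\yy-\xx}\ge\alpha\norm{\yy-\xx}^2,\qquad\forall\xx,\yy\in\B(M).\label{eq:alpha}
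\end{gather}
The values $c_0=\alpha=0$ are always admissible. The costs are \emph{strongly increasing} if one can take $c_0>0$. If the utilities are \emph{$\alpha$-strongly concave}, meaning that $u_\theta+\frac\alpha2\norm{\cdot}^2$ is concave, then \eqref{eq:alpha} holds by monotonicity of the gradient of this function.

\section{Bounding the Approximation Error}\label{sec:approx}

\subsection{Approximating Games}

\begin{definition}\textbf{Atomic approximating sequence (AAS), after \cite{JW}.}
Let $\G$ have the same prices $\cc$ as $G$, and let its players index a partition $(\Theta_i)_i$ of $\Theta$ into sets of Lebesgue measure $\mu_i>0$. With $\K_i:=\X_i/\mu_i$, and with $u_i$ also defined on $\mu_i\B(M)$, set:
\begin{gather*}
\bmu:=\max_i\mu_i,\qquad
\bdel:=\max_i\sup_{\theta\in\Theta_i}d_H(\X_\theta,\K_i),\\
\bd:=\max_i\sup_{\theta\in\Theta_i}\ \sup_{\xx\in\B(M)}\norm{\nabla u_i(\mu_i\xx)-\nabla u_\theta(\xx)} .
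\end{gather*}
An AAS of $G$ is a sequence of such games along which $\bmu$, $\bdel$ and $\bd$ tend to $0$.
\end{definition}

Each estimate below concerns one term $\G$ of the sequence. We fix any NE of $\G$ and any WE of $G$, and put:
\[
\hxx_\theta:=\hxx_i/\mu_i\ \text{ for }\theta\in\Theta_i,\qquad
\ee_\theta:=\hxx_\theta-\xx^*_\theta,\qquad
\DD:=\cc(\hXX)-\cc(\XX^*).
\]
Thus $\hXX=\int_\Theta\hxx_\theta\dth$ and $\int_\Theta\ee_\theta\dth=\hXX-\XX^*$.

\begin{assumption}\label{as:ball}\textbf{Common ball.}
The rescaled strategies $\hxx_\theta$ belong to $\B(M)$.
\end{assumption}

The constants describe the data on $\B(M)$ only. The proof of \cite[Thm.~14]{JW} relies on Asm.~\ref{as:ball} when it bounds $\norm{\cc(\hXX)}$ by $\Bc$, bounds $\norm{\ee_\theta}$ by $2M$, and uses $\alpha$ and $\bd$ at the point $\hxx_\theta$. The assumption holds whenever each $\K_i$ is one of the sets $\X_\theta$, as in the uniform splitting of \cite{JW}. It also holds from some rank on in every AAS if the sets $\X_\theta$ lie in a common ball $\B(M')$ with $M'<M$.

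\subsection{Comparing a Player with her Representative}\label{sec:core}

\begin{lemma}\label{lem:two}
Let $\X,\K\subset\R^T$ be convex and compact, with $d_H(\X,\K)\le\delta$. Let $\va\in\X$ and $\vb\in\K$, and let $\vp$ be the projection of $\va$ on $\K$. If $\ip{\vg}{\xx-\va}\ge0$ for all $\xx\in\X$, and $\ip{\vh+\vr}{\vp-\vb}\ge0$, then:
\[
\ip{\vh-\vg}{\vb-\va}\le(\norm{\vg}+\norm{\vh})\,\delta+\norm{\vr}\,\norm{\vb-\va}.
\]
\end{lemma}

\begin{proof}
Pick $\vq\in\X$ with $\norm{\vq-\vb}\le\delta$. We have $\norm{\vp-\va}\le\delta$, and $\norm{\vp-\vb}\le\norm{\va-\vb}$ because the projection is nonexpansive. Now add the two inequalities:
\begin{align*}
\ip{\vg}{\va-\vb}&\le\ip{\vg}{\vq-\vb}\le\norm{\vg}\,\delta,\\
\ip{\vh}{\vb-\va}&\le\ip{\vh}{\vp-\va}+\ip{\vr}{\vp-\vb}\le\norm{\vh}\,\delta+\norm{\vr}\,\norm{\vb-\va}.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:main}
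Under Asms.~\ref{as:cost}--\ref{as:ball}, with $\rho:=CM\bmu+\bd$, almost every $\theta$ satisfies:
\begin{equation}\label{eq:point}
\alpha\norm{\ee_\theta}^2+\ip{\DD}{\ee_\theta}\le2(\Bc+\Gamma)\bdel+\rho\norm{\ee_\theta}.
\end{equation}
Consequently:
\begin{equation}\label{eq:joint}
\alpha\int_\Theta\norm{\ee_\theta}^2\dth+c_0\norm{\hXX-\XX^*}^2\le2\big((\Bc+\Gamma)\bdel+CM^2\bmu+M\bd\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\theta\in\Theta_i$ satisfy \eqref{eq:WE}. Apply Lemma~\ref{lem:two} to $\X_\theta$ and $\K_i$, with $\va=\xx^*_\theta$, $\vb=\hxx_\theta$ and:
\begin{gather*}
\vg=\cc(\XX^*)-\nabla u_\theta(\va),\qquad \vh=\cc(\hXX)-\nabla u_\theta(\vb),\\
\vr=\mu_i\big(b_t\,c_t'(\hat X_t)\big)_t+\nabla u_\theta(\vb)-\nabla u_i(\mu_i\vb).
\end{gather*}
Its two hypotheses are \eqref{eq:WE}, and \eqref{eq:NE} at $\xx=\mu_i\vp$. The points $\va,\vb$ and the averages $\XX^*,\hXX$ lie in $\B(M)\cap\R^T_+$, so $\norm{\vg},\norm{\vh}\le\Bc+\Gamma$ and $\norm{\vr}\le\rho$. By \eqref{eq:alpha}, $\ip{\vh-\vg}{\vb-\va}$ is at least the left side of \eqref{eq:point}. This proves \eqref{eq:point}.

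To get \eqref{eq:joint}, bound $\rho\norm{\ee_\theta}$ by $2M\rho$ and integrate. The map $\theta\mapsto\ee_\theta$ is bounded and measurable, and \eqref{eq:c} gives:
\[
\int_\Theta\ip{\DD}{\ee_\theta}\dth=\ip{\cc(\hXX)-\cc(\XX^*)}{\hXX-\XX^*}\ge c_0\norm{\hXX-\XX^*}^2.\qedhere
\]
\end{proof}

\subsection{Without Utilities: the Aggregate Loads}

The next two statements give Thms.~11 and~14 of \cite{JW}, which have the larger factor $(M+1)^2$ in place of $M^2$.

\begin{theorem}\label{thm:agg}
Under Asms.~\ref{as:cost}--\ref{as:ball}, if the utilities vanish in both games and $c_0>0$, then:
\[
\norm{\hXX-\XX^*}^2\le\frac2{c_0}\big(\Bc\,\bdel+CM^2\bmu\big).
\]
\end{theorem}

\begin{proof}
Take $\alpha=\Gamma=\bd=0$ in \eqref{eq:joint}.
\end{proof}

\subsection{With Utilities: the Individual Strategies}

\begin{theorem}\label{thm:ind}
Under Asms.~\ref{as:cost}--\ref{as:ball}, if the $u_\theta$ are $\alpha$-strongly concave on $\B(M)$ with $\alpha>0$, then:
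\[
\int_\Theta\norm{\hxx_\theta-\xx^*_\theta}^2\dth\le\frac2\alpha\big((\Bc+\Gamma)\bdel+CM^2\bmu+M\bd\big).
\]
\end{theorem}

\begin{proof}
Take $c_0=0$ in \eqref{eq:joint}.
\end{proof}

\begin{remark}
One can also read \cite{JW} as letting $\hxx_\theta$ leave $\B(M)$, while the bounds that define $\Bc,c_0,C,\Gamma,\alpha,\bd$ hold up to the radius $M+\bdel$. The same proof covers this reading as soon as $\bdel\le\min(1,M/2)$. Indeed $\norm{\vb}\le M+\bdel$, so $\norm{\vr}\le C(M+1)\bmu+\bd$. Moreover $\ip{\va}{\vb}\ge0$, so $\norm{\ee_\theta}^2\le M^2+(M+\bdel)^2\le4M^2$. Both theorems follow with $(M+1)^2$ in place of $M^2$, exactly as stated in \cite{JW}.
\end{remark}

The proof of the main theorems is now complete. Returning to \eqref{eq:point} gives a bound on the distance that is linear in $\bmu$ and $\bd$, and valid player by player.

\begin{corollary}\label{cor:unif}
Under the hypotheses of Thm.~\ref{thm:ind}, let $\eta:=\sqrt{2(\Bc+\Gamma)\bdel/\alpha}+\rho/\alpha$. Then $\int_\Theta\norm{\ee_\theta}^2\dth\le\eta^2$, and $\norm{\ee_\theta}\le(1+\sqrt{C/\alpha})\,\eta$ for almost every $\theta$.
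\end{corollary}

\begin{proof}
Put $A:=2(\Bc+\Gamma)\bdel$. For $z,\beta\ge0$:
\begin{equation}\label{eq:quad}
\alpha z^2\le A+\beta z\quad\Longrightarrow\quad z\le\sqrt{A/\alpha}+\beta/\alpha .
\end{equation}
Let $z$ be the $L^2$ norm of $\ee$. Integrating \eqref{eq:point} and using the Cauchy--Schwarz inequality gives $\alpha z^2+\ip{\DD}{\hXX-\XX^*}\le A+\rho z$. Both terms on the left are nonnegative, so $z\le\eta$ and $\ip{\DD}{\hXX-\XX^*}\le A+\rho\eta\le\alpha\eta^2$. Since $0\le c_t'\le C$, we get $\norm{\DD}^2\le C\ip{\DD}{\hXX-\XX^*}\le C\alpha\eta^2$. Finally, by \eqref{eq:point}, we may apply \eqref{eq:quad} with $z=\norm{\ee_\theta}$ and $\beta=\rho+\norm{\DD}$.
\end{proof}

\section{Equilibria Outside the Ball}\label{sec:out}

We now drop Asm.~\ref{as:ball}, and assume no bound on the utilities outside $\B(M)$. The rates survive because the ball is round: two points near the ball are either close to each other or have their midpoint inside it.

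\begin{theorem}\label{thm:out}
Suppose that Asms.~\ref{as:cost}--\ref{as:nonatomic} hold and that $\bdel\le1$.
\begin{enumerate}
\item[(i)] If the utilities vanish in both games and $c_0>0$, then $\norm{\hXX-\XX^*}^2\le\frac2{c_0}\big(B'\bdel+C'(M+1)^2\bmu\big)$, where $B':=\max_{\B(M+\bdel)}\norm{\cc}$ and $C':=\max_tc_t'(M+\bdel)$.
\item[(ii)] If $\alpha>0$, then $\int_\Theta\norm{\hxx_\theta-\xx_\theta^*}^2\dth\le\kappa\,(\bdel+\bmu+\bd)$, where $\kappa$ depends only on $M$, $\Gamma$, $\alpha$ and $\cc$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $\K_i$ lies in $\B(M+\bdel)$, and each $c_t'$ is nondecreasing. So (i) follows from Thm.~\ref{thm:agg} applied with the radius $M+\bdel$.

For (ii), let $\varepsilon:=\bdel+\bmu+\bd$ and $L:=1+\max_tc_t'(M+1)$. The constants in $O(\cdot)$ depend only on $M,\Gamma,\alpha,\cc$. In particular $\ee_\theta$, $\cc(\hXX)$ and $\DD$ are $O(1)$. Since $0\le c_t'\le L$ on $[0,M+1]$, we have $\norm{\DD}^2/L\le\ip{\DD}{\hXX-\XX^*}=\int_\Theta\ip{\DD}{\ee_\theta}\dth$. It therefore suffices to prove, for each $\theta$ satisfying \eqref{eq:WE}:
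\begin{equation}\label{eq:claim}
\tfrac\alpha2\norm{\ee_\theta}^2+\ip{\DD}{\ee_\theta}\le\norm{\DD}^2/L+O(\varepsilon).
\end{equation}
Keep $i,\va,\vb,\vp,\vg$ as in the proof of Prop.~\ref{prop:main}, and let $\vm:=(\vb+\vp)/2\in\K_i$.

If $\norm{\vm}>M$, the parallelogram law gives:
\[
\norm{\vb-\vp}^2=2\norm{\vb}^2+2\norm{\vp}^2-4\norm{\vm}^2\le4(M+\bdel)^2-4M^2=O(\bdel).
\]
As $\norm{\vp-\va}\le\bdel$, we get $\norm{\ee_\theta}^2=O(\bdel)$. Then \eqref{eq:claim} follows from $\ip{\DD}{\ee_\theta}\le\norm{\DD}^2/L+L\norm{\ee_\theta}^2/4$.

If $\norm{\vm}\le M$, concavity gives $\ip{\nabla u_i(\mu_i\vb)-\nabla u_i(\mu_i\vm)}{\vm-\vb}\ge0$. Add this to \eqref{eq:NE}, taken at $\xx=\mu_i\vm$ and divided by $\mu_i$. Since $\vm-\vb=\vp-\vm$, we obtain $\ip{\vh+\vr}{\vp-\vm}\ge0$, where now:
\[
\vh=\cc(\hXX)-\nabla u_\theta(\vm)=O(1),\qquad
\vr=\mu_i\big(b_t\,c_t'(\hat X_t)\big)_t+\nabla u_\theta(\vm)-\nabla u_i(\mu_i\vm)=O(\varepsilon).
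\]
Lemma~\ref{lem:two} with $\vm$ in place of $\vb$, together with \eqref{eq:alpha}, yields $\alpha\norm{\vm-\va}^2+\ip{\DD}{\vm-\va}\le O(\varepsilon)$. Substituting $\vm-\va=\ee_\theta/2+O(\bdel)$ and multiplying by $2$ gives \eqref{eq:claim}.
\end{proof}

The following example shows that the constants of \cite[Thm.~14]{JW} cannot be kept in (ii).

\begin{example}\label{ex:counter}
Let $T=2$ and $\cc(\XX)=\XX$. Put $\vt:=(1,-1)/\sqrt2$ and $\vn:=(1,1)/\sqrt2$. Fix $0<s\le1/10$, and let $M:=\sqrt{1+s^2}$ and $\delta:=s^2/2$. Give all nonatomic players the same data:
\[
\X_\theta=\{y\vt+\vn:|y|\le s\},\qquad u_\theta(\xx)=u(\xx):=-\tfrac12\norm{\xx+2s\vt}^2 .
\]
We can take $\alpha=C=1$, $\Bc=M$ and $\Gamma=M+3s$. The profile $\xx_\theta^*=-s\vt+\vn$ is a WE, because $\cc(\XX^*)-\nabla u(\xx^*_\theta)=2\vn$ is orthogonal to the segment $\X_\theta$.

Let $\K:=\X_\theta+\delta\vn$. Since $1+\delta>M$, some unit vector $\vv$ close to $\vn$ satisfies $\ip{\vv}{\vt}<0$ and $\min_{\xx\in\K}\ip{\vv}{\xx}>M$. For $\Lambda>0$, the function
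\[
w(\xx):=u(\xx)-\Lambda\max\big(\ip{\vv}{\xx}-M,\,0\big)^2
\]
is concave and differentiable, and $\nabla w=\nabla u$ on $\B(M)$. Take $I$ atomic players with $\mu_i=1/I$, $\X_i=\mu_i\K$ and $u_i=\mu_iw(\cdot/\mu_i)$. Then $\bdel=\delta$ and $\bd=0$. This game can be inserted as a term in any AAS of $G$.

For $\Lambda$ large, each player's cost has a negative derivative along $\vt$ at every feasible profile. The NE is then $\hxx_\theta=s\vt+(1+\delta)\vn$, and $\int_\Theta\norm{\ee_\theta}^2\dth=4s^2+\delta^2>8\delta$. The bound stated in \cite[Thm.~14]{JW} equals $2(2M+3s)\delta+2(M+1)^2/I$, which is below $5\delta$ for $I$ large.
\end{example}

In this example $\bdel$ and $\bmu$ can be arbitrarily small, while $M,\Bc,C,\Gamma,\alpha$ stay in $[1,2]$. The game $G$ does depend on $s$. We do not decide whether, without Asm.~\ref{as:ball}, the original constants hold from some rank on along each fixed AAS.

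\section*{Conclusion}

When the rescaled Nash strategies lie in the ball where the constants are defined, both bounds of Jacquot and Wan follow from two first-order conditions in $\R^T$ and one integration. Otherwise, the same comparison gives the same rates with other constants. The method depends on each player being free to deviate alone. It would be interesting to know whether Lagrange multipliers allow an equally short treatment of the coupling constraints of \cite{JW2,JW3}.

\end{document}
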